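\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{Simplifying the Analysis of Coded Shuffling\\ and Coded Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codes can reduce both the traffic and the waiting time of a distributed learning algorithm.
Lee, Lam, Pedarsani, Papailiopoulos, and Ramchandran quantified these gains for \emph{data shuffling} and \emph{matrix multiplication}, and we give short, self-contained proofs of their two results.
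For data shuffling, we charge each message to its first recipient, a device borrowed from coded caching, and their rate formula becomes a sum of cache-miss probabilities.
For a fixed number of workers, independently filled initial caches, and a data set whose size tends to infinity, the formula is exact for the first shuffle and is an upper bound for each later one.
The original proof treats the caches as independent at every iteration. This fails after one update, and our proof does not use it.
For matrix multiplication on $n$ workers with independent, identically distributed shifted-exponential runtimes, one comparison of a sum with an integral gives the $\Theta(\log n)$ speedup and determines the best expected runtime of an MDS code within a factor $1+1/n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cluster that trains a model loses time when it waits for slow machines and when it moves data between passes.
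Lee et al.~\cite{lee} showed that linear coding reduces both losses.
Their \emph{coded computation} scheme recovers a matrix product from the fastest workers alone, and their \emph{coded shuffling} scheme uses cached data to serve several workers with one transmission.

In this paper we keep both schemes and simplify their analysis.
Our main target is the shuffling rate~\cite[Theorem~6]{lee}.
Its proof computes the probability that a data row is cached by exactly a given set of workers, adds the message lengths with binomial weights, and evaluates the result by a change of variable and the derivative of a binomial identity.
None of these steps is needed.
It suffices to know how often $i$ given workers all \emph{miss} a row.
This probability is also easy to follow through a cache update, which closes a gap in the original argument.

\subsection{Overview of the Main Results}

We begin with computation.
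Suppose that a job is cut into $k$ pieces and encoded into $n$ tasks, any $k$ of which determine the answer.
Lowering $k$ lets the master ignore more slow workers, but makes each task longer.
The best choice has the following performance.

\begin{theorem}[Coded computation, informal]
For $n$ workers with independent runtimes drawn from a fixed shifted-exponential law and scaled by task size, the best maximum distance separable (MDS) code reduces the expected runtime of matrix multiplication by a factor $\Theta(\log n)$.
\end{theorem}

The formal version, with the sharp constant, is Theorem~\ref{thm:comp}.

For shuffling, consider three workers who are about to receive new batches.
Each coded message serves a group of workers and carries about the same amount of data for each member.
The messages that serve worker~1 therefore have total length close to the number of rows that worker~1 lacks from its batch.
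The only other message serves workers 2 and~3.
Its length is close to the number of rows in the batch of worker~2 that \emph{both} workers 1 and~2 lack.
With more workers, the same count continues down the list.

\begin{theorem}[Coded shuffling, informal]
Fix $n\ge2$ workers, each caching a fraction $\alpha\in[1/n,1)$ of the $q$ data rows, with the spare cache space initially filled independently at random.
Let $p=(\alpha-1/n)/(1-1/n)$.
At each fixed iteration, as $q\to\infty$, coded shuffling transmits at most
\[
\frac qn\sum_{i=1}^n\Bigl(1-\frac in\Bigr)(1-p)^i+o(q)
\]
rows with high probability.
The leading term is smaller than the uncoded rate by a factor of at least $n\alpha$.
\end{theorem}

This sum is the rate of~\cite{lee}; see Theorem~\ref{thm:shuffle} and Corollary~\ref{cor:gain}.
The proof in~\cite{lee} asserts equality at all iterations and allows any $n$ that is sublinear in $q$.
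Remarks~\ref{rem:dep} and~\ref{rem:growth} show that both of these stronger assertions are false for the scheme.

Sec.~\ref{sec:related} reviews earlier work.
Sec.~\ref{sec:comp} treats computation and Sec.~\ref{sec:shuffle} treats shuffling; the two can be read independently.
Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Coded Computation and Stragglers}

The runtime model, the $\Theta(\log n)$ speedup, and the optimal constant are due to~\cite{lee}.
That analysis starts from the classical formula for exponential order statistics~\cite{renyi}, as ours does.
It then takes $k$ to be linear in $n$, replaces harmonic numbers by logarithms, and differentiates in $k$.
The same formula and approximation appear in the analyses of Short-Dot codes~\cite{dutta} and rateless codes~\cite{mallick}.
We compare the exact expression directly with the claimed optimum, which handles all $n$ and $k$ at once.

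\subsection{Data Shuffling and Coded Caching}

The transmission rule of~\cite{lee} has the form introduced by Maddah-Ali and Niesen~\cite{mn} for decentralized coded caching.
Our way of counting its messages also comes from the caching literature.
The closest work is that of Wang, Li, Tian, and Liu~\cite[Lemma~1 and Theorem~3]{wang}.
For independent caches ordered by size, they observe that the first recipient determines the length of a message.
They obtain the rate by induction on the number of users, and interpret it as the cost of sending user $i$ what users $1,\ldots,i$ all lack.
The same sets of missing data underlie the converse bounds of Wan, Tuninetti, and Piantanida~\cite{wan} and of Yu, Maddah-Ali, and Avestimehr~\cite{yu}.
Karat and Rajan~\cite{karat} add their sizes as a geometric series to obtain a converse for decentralized caching.

These results concern caches that are filled once.
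In shuffling, the caches are repeatedly updated using a common random partition, which makes them dependent.
Our contribution is to apply the count using only the symmetry of the workers, and to show that the resulting bound survives the update.
The latter step rests on the simplest instance of negative dependence for balls in bins~\cite{dr}, namely $1-j/n\le(1-1/n)^j$.

Attia and Tandon~\cite{attia} and Elmahdy and Mohajer~\cite{elmahdy} study other shuffling schemes, which split rows into pieces, and the latter work finds the optimal worst-case rate for uncoded caches.
Worst-case rates do not imply the theorem considered here.
With no spare cache space, for example, the optimal worst-case rate is $q(1-1/n)$, twice the rate below.

\section{Coded Computation}\label{sec:comp}

\subsection{Probabilistic Model of Runtime}

To compute $\ba\mathbf{B}$, split $\ba$ into $k$ equal row blocks $\ba_1,\ldots,\ba_k$, padding with zero rows if necessary, and encode them with an $(n,k)$ MDS code.
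For instance, worker $i$ can multiply $\sum_{\ell=1}^k i^{\ell-1}\ba_\ell$ by $\mathbf{B}$, and any $k$ answers determine $\ba\mathbf{B}$ by interpolation.

Following~\cite{lee}, we ignore decoding time and let worker $i$ finish at time $X_i/k$, where the $X_i$ are independent and, for some $\mu>0$,
\begin{equation}\label{eq:law}
\Pr(X_i>x)=e^{-\mu(x-1)},\qquad x\ge1.
\end{equation}
The overall runtime is $T_k=X_{(k)}/k$, where $X_{(k)}$ is the $k$th smallest of the $X_i$.
The uncoded algorithm has runtime $T_n$.

\subsection{Optimal Code Design}

Write $H_n=\sum_{j=1}^n1/j$, and let $\beta>1$ be the solution of $\beta-1-\log\beta=\mu$.
In the Lambert function notation of~\cite[Lemma~5]{lee}, $\beta=-W_{-1}(-e^{-\mu-1})$.

\begin{theorem}[Optimal runtime]\label{thm:comp}
Assume \eqref{eq:law}, and let $k^\star=n-\lfloor n/\beta\rfloor$.
For every $n\ge1$,
\[
\EE[T_n]=\frac{\mu+H_n}{\mu n}
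\qquad\text{and}\qquad
\frac{\beta}{\mu(n+1)}\le\min_{1\le k\le n}\EE[T_k]\le\EE[T_{k^\star}]\le\frac{\beta}{\mu n}.
\]
In particular, for fixed $\mu$ the optimal speedup is $(1+o(1))(\log n)/\beta$.
\end{theorem}

\begin{proof}
No $X_i$ is below $1$.
From then on, by memorylessness, the mean wait for the next of $j$ remaining values is $1/(\mu j)$.
Thus $\mu k\,\EE[T_k]=\mu+\sum_{j=n-k+1}^n1/j$, which gives $\EE[T_n]$.

For $N>0$, let $g(x)=\beta/N-1/x$.
Its positive part $g_+$ is nondecreasing on $(0,\infty)$, and $\int_0^Ng_+=\beta-1-\log\beta=\mu$.
Hence
\[
\mu k\Bigl(\EE[T_k]-\frac{\beta}{\mu N}\Bigr)=\int_0^Ng_+(x)\,dx-\sum_{j=n-k+1}^ng(j).
\]
For $N=n+1$ and any $k$, the right side is nonnegative, because $g(j)\le\int_j^{j+1}g_+$.
For $N=n$ and $k=k^\star$, the sum equals $\sum_{j=1}^ng_+(j)\ge\int_0^ng_+$, so the right side is nonpositive.
\end{proof}

\begin{remark}[Other exponential tails]
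The order of the speedup needs no exact formula.
Let the $X_i$ be independent and positive with a fixed continuous distribution function $F$.
Suppose that $F(x)\le cx$ for all $x\ge0$, and that $e^{-ax}\le1-F(x)\le e^{-bx}$ for large $x$, where $a,b,c>0$.
Since $(n-k+1)X_{(k)}\le\sum_iX_i$, the choice $k=\lceil n/2\rceil$ gives $\EE[T_k]\le4\EE[X_1]/n$.
An additional independent sample has a uniform rank, so $c\,\EE[X_{(k)}]\ge\EE[F(X_{(k)})]=k/(n+1)$ for every $k$.
Thus $\min_k\EE[T_k]=\Theta(1/n)$.
For large $n$, the maximum $X_{(n)}$ exceeds $(\log n)/a$ with probability at least $1-1/e$, and for each $x\ge0$ it exceeds $(\log n)/b+x$ with probability at most $e^{-bx}$.
Hence $\EE[T_n]=\Theta((\log n)/n)$, and the speedup is again $\Theta(\log n)$.
\end{remark}

\section{Coded Shuffling}\label{sec:shuffle}

\subsection{Setup and Notation}

A master stores a matrix $\ba$ whose rows are indexed by $[q]=\{1,\ldots,q\}$.
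We write $\ba(V)$ for the submatrix with rows in $V$.
There are $n\ge2$ workers, where $n$ divides $q$, and each caches $s$ rows, where $q/n\le s\le q$.
At each iteration $t=0,1,\ldots$, the master draws a fresh, uniformly random partition of $[q]$ into batches $S_1^t,\ldots,S_n^t$ of size $q/n$.
The cache $C_i^t$ of worker $i$ must contain $S_i^t$.
We call worker $i$ the \emph{owner} of the rows in $S_i^t$ and a \emph{holder} of the rows in $C_i^t$.

We let $q\to\infty$ with $n$ and $t$ fixed and $s/q\to\alpha\in[1/n,1]$.
The symbol $o(q)$ denotes a quantity whose ratio to $q$ tends to zero in probability.
Set
\begin{equation}\label{eq:p}
p=\frac{\alpha-1/n}{1-1/n},\qquad\text{so that}\qquad\Bigl(1-\frac1n\Bigr)(1-p)=1-\alpha.
\end{equation}

\subsection{Shuffling Schemes}

We recall the schemes of~\cite{lee}, starting from the cache distribution assumed there.

\subsubsection{Cache Update Rule}
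Besides its batch, each worker stores $s-q/n$ spare rows.
Initially, worker $i$ samples them from $[q]\setminus S_i^0$.
At iteration $t+1$, it samples them from $C_i^t\setminus S_i^{t+1}$.
Every sample is uniform, is taken without replacement, and uses fresh randomness.

\subsubsection{Encoding and Transmission}
The uncoded scheme sends each missing row separately.
Up to $o(q)$, it transmits $R_u=q(1-\alpha)$ rows.

For the coded scheme and $i\in\cI\subseteq[n]$, let $V_{i,\cI}$ consist of the rows of $S_i^{t+1}$ whose set of holders at iteration $t$ is exactly $\cI\setminus\{i\}$.
For each nonempty $\cI$, the master multicasts $\sum_{i\in\cI}\ba(V_{i,\cI})$, padding the shorter terms with zero rows.
The message is empty if $|\cI|=1$, since every row has a holder.
As in~\cite{lee}, the accompanying row indices are not counted, so the number of rows transmitted is
\begin{equation}\label{eq:load}
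L_t=\sum_{\emptyset\ne\cI\subseteq[n]}\ \max_{i\in\cI}|V_{i,\cI}|.
\end{equation}

\subsubsection{Decoding}
A worker $i\in\cI$ holds $V_{j,\cI}$ for all $j\in\cI\setminus\{i\}$, so it recovers $\ba(V_{i,\cI})$ by subtraction.
This completes its batch, since a missing row with holder set $\cH$ lies in $V_{i,\cH\cup\{i\}}$.

\subsection{Example}

\begin{example}\label{ex:three}
Let $n=3$, $\alpha=2/3$, and $t=0$, so that $p=1/2$.
Charge the messages $\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$ to worker~1.
Together they deliver the part of its batch that it lacks, a fraction $1/3$.
Charge the message $\{2,3\}$ to worker~2.
It delivers the part of that worker's batch that workers 1 and~2 both lack.
Such a row was owned by worker~3 and sampled by neither of the others, which has probability $\frac13\cdot\frac14$.
Up to $o(q)$, the total is $\frac q3\bigl(\frac13+\frac1{12}\bigr)=\frac{5q}{36}$, compared with $R_u=\frac q3$.
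\end{example}

\subsection{Main Results}

\begin{theorem}[Shuffling rate]\label{thm:shuffle}
Fix $n\ge2$ and $t\ge0$, and let $q\to\infty$ with $s/q\to\alpha\in[1/n,1]$.
The coded scheme above satisfies $L_t\le R_c+o(q)$, with equality for $t=0$, where
\begin{equation}\label{eq:rate}
R_c=\frac qn\sum_{i=1}^n\Bigl(1-\frac in\Bigr)(1-p)^i
=\frac{q}{(np)^2}\Bigl((1-p)^{n+1}+(n-1)p(1-p)-(1-p)^2\Bigr).
\end{equation}
At $p=0$, the last expression is read as its limit.
\end{theorem}

Since $0\le L_t\le q$, the same conclusions hold in expectation.
The first step of the proof spells out the law of large numbers that~\cite{lee} also uses.
If one grants the independence assumed in~\cite{lee}, the induction in the third step can be skipped.

\begin{proof}
\emph{1) Following one row.}
A uniformly sampled fraction $\theta$ of a set $U\subseteq[q]$ contains $\theta|V|+o(q)$ elements of any given $V\subseteq U$, since this count is hypergeometric with variance at most $q/4$.
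Apply this to each of the finitely many partitions and cache samples in turn, with $V$ ranging over the cells in $U$ of the Venn diagram of all earlier draws.
The fraction $\theta$ is $1/n$ for a batch and tends to $p$ for an initial sample.
For an update it tends to $p/\alpha$, because $|C_i^t\setminus S_i^{t+1}|=s(1-1/n)+o(q)$.
So the fraction of rows in each cell tends to its probability in the following experiment on one row, in which all choices are independent:
\begin{itemize}
\item at each iteration the owner is uniform on $[n]$ and holds the row;
\item initially, each other worker holds the row with probability $p$;
\item at an update, each holder other than the new owner keeps it with probability $p/\alpha$.
\end{itemize}
This experiment is symmetric in the workers.
Let $m_i^t$ be the probability that $i$ given workers all miss the row at iteration $t$, with $m_0^t=1$.

\emph{2) Charging the first recipient.}
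By symmetry, the sizes $|V_{i,\cI}|$ for $i\in\cI$ agree up to $o(q)$, so we may take $i=\min\cI$ in \eqref{eq:load}.
For fixed $i$, the sets $V_{i,\cI}$ with $\min\cI=i$ partition $S_i^{t+1}\setminus(C_1^t\cup\cdots\cup C_i^t)$.
Therefore
\begin{equation}\label{eq:charge}
L_t=\frac qn\sum_{i=1}^nm_i^t+o(q).
\end{equation}

\emph{3) Bounding the misses.}
We claim that
\begin{equation}\label{eq:miss}
m_i^t\le\Bigl(1-\frac in\Bigr)(1-p)^i,\qquad0\le i\le n.
\end{equation}
For $t=0$ this is an equality: the owner must lie outside the $i$ workers, and none of them may sample the row.
Assume \eqref{eq:miss} at iteration $t$.
Then $m_j^t\le(1-\alpha)^j$ for all $j$, by \eqref{eq:p} and $1-j/n\le(1-1/n)^j$.
Toss a coin with success probability $p/\alpha$ for each of the $i$ workers, holder or not, to decide whether it would keep the row, and let $\cK$ be the set of successes.
All $i$ workers miss the row after the update exactly when none of them is the new owner and no member of $\cK$ held it before.
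By independence,
\begin{equation}\label{eq:step}
m_i^{t+1}=\Bigl(1-\frac in\Bigr)\EE\bigl[m_{|\cK|}^t\bigr]
\le\Bigl(1-\frac in\Bigr)\EE\bigl[(1-\alpha)^{|\cK|}\bigr]
=\Bigl(1-\frac in\Bigr)(1-p)^i.
\end{equation}

Now \eqref{eq:charge} and \eqref{eq:miss} prove the theorem with the first expression for $R_c$.
The second is a geometric sum: for $p>0$ and $x=1-p$,
\[
\sum_{i=1}^n(n-i)x^i=\sum_{j=0}^{n-1}\sum_{i=1}^jx^i=\frac xp\Bigl(n-\frac{1-x^n}{p}\Bigr)=\frac{x^{n+1}+(n-1)px-x^2}{p^2}.\qedhere
\]
\end{proof}

The next statement contains Corollaries 7 and~8 of~\cite{lee}, read as statements about the formula $R_c$.

\begin{corollary}\label{cor:gain}
Let $1/n\le\alpha<1$. Then $R_u/R_c\ge n\alpha$.
If $\alpha=1/n$, then $R_u/R_c=2$.
If $n\to\infty$ and $\alpha$ tends to a positive limit, then $R_u/R_c=(1+o(1))n\alpha$.
\end{corollary}

\begin{proof}
The $i$th term of the sum in \eqref{eq:rate} is at most $(1-\alpha)^i$, so the sum is at most $(1-\alpha)/\alpha$.
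At $p=0$ the sum is $(n-1)/2$.
Finally, the closed form is $R_c=\frac{q(1-p)}{np}\bigl(1-\frac{1-(1-p)^n}{np}\bigr)$.
In the stated limit $np\to\infty$, while $p/\alpha$ and $(1-p)/(1-\alpha)$ both tend to $1$.
\end{proof}

\begin{remark}[The cost of multicasting]
Suppose, as in~\cite{lee}, that one multicast costs as much as $n/\gamma(n)$ unicasts.
Passing from $R_u$ to $R_c$ then divides the cost by $\gamma(n)R_u/(nR_c)\ge\alpha\gamma(n)$.
By Corollary~\ref{cor:gain}, the factor $(\alpha+1/n)\gamma(n)$ in the informal statement of~\cite{lee} is exact at $\alpha=1/n$, and is asymptotically exact for fixed $\alpha<1$ and large $n$.
It is not an identity in general: Example~\ref{ex:three} has $R_u/R_c=12/5$, whereas $n\alpha+1=3$.
\end{remark}

\begin{remark}[Dependence between caches]\label{rem:dep}
The proof in~\cite{lee} takes the non-owners to hold a row independently, with probability $p$, at every iteration.
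In Example~\ref{ex:three} this would give $m_2^t=1/12$ for all $t$.
However, the first equality in \eqref{eq:step}, with $p/\alpha=3/4$, gives
\[
m_2^1=\frac13\Bigl(\frac1{16}+\frac6{16}\cdot\frac13+\frac9{16}\cdot\frac1{12}\Bigr)=\frac5{64}.
\]
As $m_1^1=1/3$, we get $L_1=79q/576+o(q)$, while $R_c=80q/576$.
Thus $R_c$ is achieved at every iteration, but the inequality in Theorem~\ref{thm:shuffle} can be strict.
\end{remark}

\begin{remark}[Growth of the number of workers]\label{rem:growth}
The theorem does not extend to all $n=o(q)$; Shanmugam et al.~\cite{shanmugam} found the same obstruction in coded caching.
Take $n$ even and large, $q=n^2$, $s=q/2$, and $t=0$, and condition on the first two partitions.
Two rows can occur in the same message only if every worker other than their old and new owners holds both or neither.
These events are independent across workers, and each has probability at most $1-2p(1-p)\le2/3$.
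Hence, with probability at least $1-q^2(2/3)^{n-4}$, no message involves two rows and coding saves nothing.
So $\EE[L_0]=q/2-o(q)$, whereas $R_c\le q/n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a fixed number of workers and a large data set, the rate of coded shuffling is a sum of $n$ cache-miss probabilities, and the cache update never raises them above their initial values.
This gives the formula of~\cite{lee} without computing the joint distribution of the caches.
For coded computation with shifted-exponential runtimes, comparing a monotone sum with its integral locates the optimal expected runtime for every $n$.

Our shuffling argument is asymptotic in the size of the data set.
It does not determine how fast $n$ may grow with $q$ before the loss from zero padding becomes comparable to $R_c$.

\end{document}
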